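# Balanced Districting up to a Factor of Two: A Tutte–Berge Theorem for Connected Partitions

Claude

*Autonomous unpublished manuscript*

## Abstract

Requiring both balance and contiguity makes districting NP-hard. This paper determines how far the lower balance bound must be relaxed to restore tractability. We give a polynomial-time algorithm for every connected node-weighted graph and every number $p$ of districts. If the graph has $p$ contiguous districts with weights in $[L,U]$, the algorithm finds exactly $p$ contiguous districts with weights in $[L/2,\,2U+L/2]$. Centers are free, and compactness is not optimized. This yields 2-approximations for both max–min and min–max balanced connected partition, improving the published factor 3. The bound $L/2$ is best possible unless P = NP. The main tool is a weighted generalization of the Tutte–Berge formula from matchings to connected districts, proved by a blossom algorithm.

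## 1 Introduction

A districting plan groups the basic units of a region into $p$ districts. Planners ask for *balance* (similar workloads or populations), *contiguity* (connected districts) and *compactness* (short distances to a center). Jost, Escobedo & Kirchheim [12] classify combinations of these criteria as polynomial or NP-hard. Balance and contiguity alone already make feasibility hard, so one of them must be relaxed before any efficient method can be guaranteed to return a plan.

Their paper ends with two questions. How much imbalance has to be accepted to guarantee a plan? And how well can the hard variants be approximated? For two districts made of unit-weight edges, they show that each district can always receive a third of the total. No such guarantee exists when the units are nodes and each district must induce a connected subgraph, as in political districting. In a star, every district but one is a single leaf. Partly for this reason, they work with a weaker notion of contiguity.

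We treat vertex-induced contiguity directly and show that, up to a factor of two, generalized stars are the only obstruction to the lower balance bound. For a vertex set $H$ and a threshold $\lambda>0$, put

$$\beta_\lambda(H)=|H|+\sum_{C\text{ component of }G-H}\left\lfloor \frac{w(C)+\lambda}{2\lambda}\right\rfloor .$$

There are at most $\beta_\lambda(H)$ disjoint districts of weight at least $2\lambda$. We construct a set $H$ together with at least $\beta_\lambda(H)$ disjoint districts of weight at least $\lambda$. This statement contains the Tutte–Berge formula, Gallai's theorem on $T$-paths, and the one-third guarantee of [12]. The construction also controls the upper balance bound and the exact number of districts.

Section 2 discusses earlier work, and Section 3 sets up the tools. Section 4 proves the main results, first the algorithms and then the matching hardness for the lower bound. Section 5 transfers them to the other districting models. Section 6 derives unconditional guarantees, and Section 7 lists what remains open.

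## 2 Related Work

### 2.1 Node-based and Edge-based Balance

In *balanced connected partition*, a node-weighted graph is split into $p$ connected parts. The *max–min* version maximizes the lightest part, and the *min–max* version minimizes the heaviest.

Chlebíková [6] gives a $4/3$-approximation for max–min with $p=2$. When $p$ is part of the input, Chataigner, Salgado & Wakabayashi [5] exclude factors below $6/5$. Borndörfer, Elijazyfer & Schwartz [3] obtain factors that depend on the maximum degree of a spanning tree. Casel, Friedrich, Issac, Niklanovits & Zeif [4] achieve factor 3 for each of the two objectives on all graphs, using their *balanced crown decomposition*. To our knowledge, these are the best published factors.

Edge-based districting is the special case of line graphs, which contain no induced star with three leaves. There, factor 2 is known for each objective [3], and unit-weight edges can always be split with max-to-min ratio at most two [7]. Our results reach factor 2 without any restriction on the graph.

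### 2.2 Matching and Rounding Techniques

The algorithm combines Edmonds' blossoms [8] with the idea, used in [4], of turning cut vertices into the heads of a crown and feeding them by a network flow. Lemma 2 is related to the splitting arguments of [4, 6]. Rounding a fractional assignment along a forest comes from [2, 13], and we use the rounding theorem of Shmoys & Tardos [14]. The hardness proof uses two-track variable gadgets in the style of [9].

The new ingredient is a weighted blossom. It holds $j$ districts and a residual weight that it can deliver at any of its vertices. A connected set of weight between $2\lambda$ and $3\lambda$ may have neither a split into two districts nor a useful cut vertex. Such sets force the factor 3 in a split-or-cut argument. Here they become blossoms.

## 3 Preliminaries

### 3.1 Plans and Parameters

Let $G=(V,E)$ be a connected graph with $n$ vertices and nonnegative rational vertex weights $w$. A vertex set is *connected* if it is nonempty and induces a connected subgraph. Two disjoint sets are *adjacent* if an edge joins them.

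For $0\le L\le U$, a *$(p,L,U)$-plan* is a partition of $V$ into exactly $p$ connected *districts* with weights in $[L,U]$. The bounds $L$ and $U$ are called $\Phi_l$ and $\Phi_u$ in [12]. Any vertex of a district may serve as its center.

In the algorithmic proofs we assume that all weights are positive. This loses nothing. Scale the weights, $L/2$, $U$ and $\lambda$ to integers, add $\eta=1/(2n+1)$ to each weight, and add $n\eta$ to $U$. Feasible plans stay feasible, and $\beta_\lambda$ does not decrease. By integrality, the weight bounds that we prove carry back to the original weights.

The following definitions depend on a threshold $\lambda>0$. Weights are measured in units of $\lambda$ unless stated otherwise.

### 3.2 Lumps and Blossoms

A graph is *factor-critical* if deleting any one vertex leaves a graph with a perfect matching. Such graphs are connected, and a single vertex is an example. The property is preserved by adding edges and by two standard operations:

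- **(G1)** Identify a vertex of one factor-critical graph with a vertex of another.
- **(G2)** Arrange an odd number, at least three, of disjoint factor-critical graphs in a cycle, and join consecutive ones by an edge.

A *lump* is a connected set of weight less than 1. A *blossom* is a set $B$ with a partition into $2j(B)+1$ lumps such that the adjacency graph of the lumps is factor-critical and the *residual*

$$r(B)=w(B)-2j(B)$$

is nonnegative. A blossom with $j(B)=0$ is a single lump and is called *trivial*.

**Lemma 1.** *Let $Y$ be a lump of a blossom $B$. Then $r(B)\le w(Y)<1$. Moreover, $B\setminus Y$ can be partitioned in polynomial time into $j(B)$ connected sets with weights in $(1,2)$.*

*Proof.* Write $j=j(B)$. The other lumps weigh at most $2j$ in total, which gives the first claim. If $j\ge1$, any $2j-1$ lumps weigh less than $2j-1$. Since $w(B)\ge 2j$, any two lumps weigh more than 1. Pair the lumps other than $Y$ by a perfect matching. ∎

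We call this *opening $B$ at $Y$*, and we call the $j(B)$ sets its *pairs*.

**Lemma 2.** *In any connected vertex-weighted graph, one of the following can be found in polynomial time:*

- *(a) a partition into two connected sets of weight at least 1;*
- *(b) a vertex $c$ whose deletion leaves only components of weight less than 1;*
- *(c) a partition into three pairwise adjacent lumps.*

*Proof.* Maintain a set $A$ that is empty or a lump and whose complement $Z$ is connected. Start with $A=\emptyset$. Choose $c\in Z$, adjacent to $A$ if $A\neq\emptyset$. Stop if $c$ satisfies (b).

Suppose that $Z-c$ has a component $D$ with $w(D)\ge1$. The complement $A'$ of $D$ is connected and strictly contains $A$. If $w(A')\ge1$, we have (a). Otherwise replace $A$ by $A'$.

Suppose instead that all components of $Z-c$ are lumps. Since (b) fails, $A$ is adjacent to one of them, say $D$. Both $A\cup D$ and $Z\setminus D$ are connected. If $w(A\cup D)<1$, replace $A$ by $A\cup D$. If both sets weigh at least 1, we have (a). In the remaining case, $A$, $D$ and $Z\setminus D$ give (c).

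Every replacement enlarges $A$, so the procedure ends after linearly many steps. ∎

### 3.3 Configurations

A *configuration* partitions $V$ into blossoms and connected sets called *cores*. It also specifies a flow $x(B,K)\ge0$ from each blossom $B$ to each adjacent core $K$. The *load* of a core is

$$\operatorname{ld}(K)=w(K)+\sum_B x(B,K).$$

We require two conditions.

- **(C1)** Every blossom satisfies $\sum_K x(B,K)\le r(B)$, with equality if it is trivial.
- **(C2)** Every core satisfies $w(K)\ge1$ or $\operatorname{ld}(K)\ge2$.

The *value* of the configuration is the number of cores plus $\sum_B j(B)$. It is at most $n$.

For each adjacent pair $B,K$, fix a *connecting edge*. The lump of $B$ at this edge is the *contact lump* $Y(B,K)$. By Lemma 1,

$$x(B,K)\le w(Y(B,K))<1. \tag{1}$$

The *support* is the bipartite graph on blossoms and cores whose edges are the pairs with positive flow. Alternately raising and lowering the flow around a support cycle preserves all loads and all outflows. We may therefore always make the support a forest.

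When this forest is oriented, the in-neighbors of a node are its *parents* and the out-neighbors are its *children*. *Rooting* a tree means orienting it away from the root. By (C2) and (1), a core with at most one parent satisfies

$$w(K)+\sum_{B\text{ child of }K}x(B,K)\ge1. \tag{2}$$

Call a core *supplied* if it weighs at least 1 together with the contact lumps of its children. By (1), inequality (2) implies that $K$ is supplied.

**Lemma 3 (Repair).** *Suppose that all requirements of a configuration hold except possibly (C2). Suppose also that the support is an oriented forest in which each blossom has at most one parent and each core is supplied. Then we can compute a configuration of the same value in which every core that is new, or whose load has increased, has load less than 3.*

*Proof.* Process the cores in topological order. While the current core $K$ violates (C2), open a remaining child $B$ at $Y(B,K)$. Add that lump to $K$, make the pairs new cores, and delete all flow from $B$.

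This preserves the value and (C1). It raises the load of $K$ by less than 1, starting from below 2. The loop ends because $K$ is supplied.

Only $K$ and the children of $B$ lose flow. Those children are processed later, and they remain supplied because a blossom can be opened only by its parent. ∎

**Lemma 4 (Rounding).** *A configuration of value $\nu$ whose loads are at most $\Lambda$, where $\Lambda\ge2$, yields in polynomial time a partition of $V$ into exactly $\nu$ connected sets with weights in $[1,\Lambda+1)$.*

*Proof.* Root every support tree that contains a core at a core. Each core takes all its children that are trivial leaves. By (C1), it then weighs at most its load. If it still weighs less than 1, it opens further children and takes their contact lumps until it reaches weight 1. This succeeds by (1) and (2), and leaves it with weight below 2. The pairs of the opened blossoms become parts.

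A trivial blossom has positive outflow, so it is not isolated in the support. Each remaining one therefore has a child core, and we give it to one such child. A core has at most one parent, so it gains less than 1 in this step.

Finally, open each remaining nontrivial blossom at any lump, and attach that lump to an adjacent pair. This gives $j(B)$ parts with weights in $(1,3)$. ∎

## 4 Approximability Classification

Table 1 summarizes the results. They hold on all connected graphs, with $p$ part of the input and weights encoded in binary.

| A plan exists with weights | Found in polynomial time by [4] | Found in polynomial time here | Limit unless P = NP |
|---|---|---|---|
| at least $L$ | at least $L/3$ | at least $L/2$ | no fixed factor above $1/2$ |
| at most $U$ | at most $3U$ | at most $2U$ | not determined here |
| in $[L,U]$ | bounds treated separately | in $[L/2,\,2U+L/2]$ | lower endpoint is optimal |

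*Table 1: Guarantees for exactly $p$ contiguous districts (Theorems 7 and 9).*

### 4.1 Guarantees Attainable in Polynomial Time

A core is *overloaded* if its load exceeds 2 and *underloaded* if its load is below 2. A blossom has *slack* if its inequality in (C1) is strict. The *residual digraph* has an arc $B\to K$ for every adjacent blossom and core, and an arc $K\to B$ whenever $x(B,K)>0$. Every node is reachable from itself.

A configuration is *stable* if the following hold.

- **(S1)** No two blossoms are adjacent.
- **(S2)** Every core of load at least 2 is a single vertex.
- **(S3)** No underloaded core is reachable from an overloaded core or from a blossom with slack. No nontrivial blossom is reachable from an overloaded core.

**Lemma 5.** *Consider a configuration with loads at most $\Lambda$, where $\Lambda\ge3$. In polynomial time we can compute a sequence of configurations that starts with it and ends with a stable one. All loads stay at most $\Lambda$, and each step increases the value by 0 or 1.*

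*Proof.* We repeatedly rebalance the flow and then apply one of two rules. We stop when neither rule applies.

**Rebalancing.** Among the flows satisfying (C1) in which each load lies between its present value and 2, choose one that minimizes $\sum_K|\operatorname{ld}(K)-2|$. Then make the support a forest. This is a minimum-cost flow computation, and it preserves (C2). It establishes (S3), since shifting flow along any path forbidden by (S3) would improve the objective.

**Rule 1: two blossoms $B,B'$ are adjacent.** Choose adjacent lumps $Y$ of $B$ and $Y'$ of $B'$.

*Case 1a: $w(Y)+w(Y')<1$.* Merge $Y$ and $Y'$ into one lump. By (G1), $B\cup B'$ is a blossom, and the values of $j$ and $r$ add. Add the outgoing flows as well. Conditions (C1) and (C2), the loads and the value are preserved.

For the other two cases, assume $w(Y)+w(Y')\ge1$. If $B$ and $B'$ lie in the same support tree, let

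$$B=B_0,\ K_1,\ B_1,\ \dots,\ K_m,\ B_m=B'$$

be the path between them. Let $X_i$ be the union of $K_i$ and the contact lumps of its support neighbors off this path.

*Case 1b: there is no such path, or some $w(X_i)\ge1$.* If there is no path, root the two trees at $B$ and $B'$. Otherwise orient the path from both ends toward such a $K_i$, and orient the rest of its tree away from the path. Root all other trees arbitrarily.

Every blossom now has at most one parent, and $B,B'$ have none. The exceptional core $K_i$, if present, is supplied because $w(X_i)\ge1$. All other cores are supplied by (2).

Open $B$ at $Y$ and $B'$ at $Y'$, and delete their flows. Make $Y\cup Y'$ and all the pairs new cores. These have weights in $[1,2)$. No core has lost a child, so Lemma 3 applies. The value increases by exactly one.

*Case 1c: the path exists and every $X_i$ is a lump.* Let $\mathcal B$ be the set of all support neighbors of $K_1,\dots,K_m$. Let $B^*$ be the union of these blossoms and cores. Keep all their lumps, except that $X_i$ replaces the contact lumps that it contains. The sets $X_i$ are disjoint because the support is a forest.

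By (G1), $X_i$ and the remaining lumps of the off-path neighbors of $K_i$ form a factor-critical graph. These $m$ graphs alternate with $B_0,\dots,B_m$ around an odd cycle, which is closed by the edge between $Y$ and $Y'$. By (G2), the lumps of $B^*$ form a factor-critical graph, with

$$j(B^*)=m+\sum_{A\in\mathcal B}j(A).$$

Each $K_i$ weighs less than 1, so its load is at least 2. Hence

$$r(B^*)=\sum_{A\in\mathcal B}r(A)+\sum_{i=1}^m\bigl(w(K_i)-2\bigr)\ \ge\ \sum_{A\in\mathcal B}\Bigl(r(A)-\sum_{i=1}^m x(A,K_i)\Bigr).$$

The right-hand side is at least the flow from $\mathcal B$ to all other cores. Thus $B^*$ is a nontrivial blossom and can take over that flow. The value and the loads of the remaining cores are unchanged.

**Rule 2: a core $K$ with more than one vertex has load at least 2.** Form a graph $K^+$ from $G[K]$ by adding a pendant vertex for each support neighbor $B$. Give it weight $w(Y(B,K))$, and attach it where the connecting edge meets $K$. By (1), $K^+$ weighs at least 2. Apply Lemma 2 to $K^+$.

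A new pendant vertex weighs less than 1 and has only one neighbor. In outcomes (a) and (c), it therefore lies in the same part as that neighbor. It cannot be the vertex $c$ of outcome (b), because deleting it leaves a connected graph of weight above 1.

*Case 2a: two parts of weight at least 1.* The parts split $K$ into two connected cores. Send each flow $x(B,K)$ to the core containing the end of its connecting edge. The two cores lie in different support trees. Root these trees at them, and root the other trees arbitrarily. All cores are supplied, so Lemma 3 applies. The value increases by exactly one.

*Case 2b: a vertex $c\in K$.* Replace $K$ by the core $\{c\}$. Blossoms attached at $c$ redirect their flow from $K$ to $\{c\}$.

For each component $A$ of $G[K]-c$, let $\mathcal B_A$ be the set of support neighbors attached in $A$. The union of $A$ and their contact lumps is a lump. By (G1), the union $B_A$ of $A$ and these blossoms is a blossom, with

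$$j(B_A)=\sum_{B\in\mathcal B_A}j(B),\qquad r(B_A)=w(A)+\sum_{B\in\mathcal B_A}r(B).$$

It sends $w(A)+\sum_{B\in\mathcal B_A}x(B,K)$ to $\{c\}$ and takes over the other flows of $\mathcal B_A$. Its slack is the sum of their slacks, so (C1) holds. The core $\{c\}$ has the former load of $K$, and the value is unchanged.

*Case 2c: three pairwise adjacent lumps.* Replace each pendant vertex by its contact lump. A triangle is factor-critical. By (G1), the union $B^*$ of $K$ and its support neighbors is therefore partitioned into lumps that form a factor-critical graph. Summing over these neighbors,

$$j(B^*)=1+\sum_B j(B),\qquad r(B^*)=w(K)-2+\sum_B r(B)\ \ge\ \sum_B\bigl(r(B)-x(B,K)\bigr).$$

As in Case 1c, $B^*$ is a nontrivial blossom and takes over the flows to the other cores. The value is unchanged.

**Termination.** Cases 1b and 2a increase the value. Cases 2b and 2c keep the value and decrease the number of cores with more than one vertex. Cases 1a and 1c keep the value, do not increase that number, and decrease the number of blossoms. Hence there are $O(n^3)$ steps.

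If the weights and the threshold are scaled to integers, all flows can be kept integral, so every step takes polynomial time. Every load that is new or increased is below 3, except when it is inherited from a core being split. Thus the bound $\Lambda$ is preserved. When neither rule applies after rebalancing, (S1)–(S3) hold. ∎

**Theorem 6 (Barrier theorem).** *Let $G$ be connected, and let $0<\lambda\le w(V)$. In polynomial time we can find a partition of $V$ into $\nu$ connected sets of weight at least $\lambda$ and a set $H\subseteq V$ with*

$$\nu\ \ge\ \beta_\lambda(H).$$

*In particular, $G$ has at most $\nu$ disjoint connected sets of weight at least $2\lambda$. The value of any stable configuration with threshold $\lambda$ can serve as $\nu$.*

*Proof.* Scale so that $\lambda=1$. Applying Lemma 5 to the single core $V$ gives a stable configuration. Take any stable configuration, of value $\nu$. Lemma 4 gives the partition.

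Mark every node of the residual digraph that is reachable from an overloaded core or from a blossom with slack. By (S3) and (S2), the marked cores are single vertices. Let $H$ be the set of these vertices.

By (S1) and the definition of the residual digraph, a marked blossom $B$ has neighbors only in $H$. It is therefore a component of $G-H$. Since $w(B)<2j(B)+1$, it contributes at most $j(B)$ to $\beta_1(H)$.

Every other component $C$ of $G-H$ is a union of unmarked cores and unmarked blossoms. These cores have load at most 2. These blossoms have no slack and send no flow to $H$, so their whole residual goes to cores in $C$. Thus

$$w(C)\le 2t_C,\qquad\text{where}\quad t_C=\#\{\text{cores in }C\}+\sum_{B\subseteq C}j(B).$$

So $C$ contributes at most $t_C$. Adding $|H|$ and all the contributions gives $\beta_1(H)\le\nu$.

Finally, consider disjoint connected sets of weight at least 2. At most $|H|$ of them meet $H$, and at most $\lfloor w(C)/2\rfloor$ lie inside a component $C$ of $G-H$. ∎

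**Theorem 7 (Two-sided balance).** *There is a polynomial-time algorithm that, given a connected node-weighted graph and $p,L,U$, either finds a $(p,\ L/2,\ 2U+L/2)$-plan or correctly reports that no $(p,L,U)$-plan exists.*

*Proof.* Assume that a $(p,L,U)$-plan $\mathcal P$ exists. The algorithm does not use $\mathcal P$. It reports infeasibility if one of its steps fails or if its output violates the claimed bounds.

Scale so that $U=1$, and put $\ell=L/2\le 1/2$. We construct a configuration with threshold $\ell$, value at most $p$, and loads at most 2. We then raise its value to exactly $p$. If $\ell=0$, the first construction simply gives a partition into cores.

If $w(V)<1$, take the single core $V$ and go to Step 4.

**Step 1: isolate the overloaded part.** Compute a stable configuration with threshold 1. Let $H$ consist of the vertices in cores reachable from overloaded cores. Let $\mathcal C$ be the set of blossoms reachable from overloaded cores.

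By stability, these cores are single vertices of load at least 2. Every $C\in\mathcal C$ is a trivial blossom and a component of $G-H$. All flow into $H$ comes from $\mathcal C$, and all flow from $\mathcal C$ goes to $H$.

Let $R$ be the set of vertices outside $H$ and $\mathcal C$. The cores and blossoms in $R$ form a configuration of their own, with loads at most 2.

**Step 2: on $R$, obtain threshold $\ell$ and value at most $w(R)$.** Suppose that a support tree contains two underloaded cores. Shift flow along the path from one to the other until a support edge disappears or the receiving core reaches load 2. Underloaded cores weigh at least 1, so (C2) is preserved.

After linearly many shifts, each tree has at most one underloaded core. Root it there if it has one. Root every other tree that contains a core at any core. Every non-root core now has load exactly 2.

Call a blossom *small* if it weighs less than $\ell$, and *large* otherwise. Small blossoms are trivial, and they keep their flows. We delete the flows of the large blossoms and dispose of them in the following order.

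1. Each large trivial leaf joins its parent core. This replaces its flow by an equal weight.
2. While a core has load below $2\ell$, it opens a remaining large child and takes the contact lump. The pairs become cores. By (1), (2) and $2\ell\le1$, this loop ends with load in $[2\ell,\,2\ell+1)$.
3. Each remaining large trivial blossom becomes a core.
4. Each remaining nontrivial blossom is opened at a heaviest lump, which weighs at least $2/3>\ell$. That lump and the pairs become cores.

The result is a configuration with threshold $\ell$ and loads at most 2.

To bound its value, note that before these operations

$$w(R)\ge\sum_K\operatorname{ld}(K)+2\sum_B j(B).$$

Each old core had load at least 1, which pays for that core. A blossom in item 3 is not a leaf, so we charge it to one of its child cores. That child had load 2 and is charged at most once. A nontrivial blossom produces at most $j(B)+1\le 2j(B)$ new cores. Small blossoms contribute nothing to the value. Hence the value is at most $w(R)$.

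**Step 3: cover $H$ and $\mathcal C$ by at most $p-w(R)$ cores.** Consider the following linear program. The variable $z_{Ch}$ assigns $C\in\mathcal C$ to an adjacent $h\in H$, and $y_C$ makes $C$ a separate core.

$$\begin{aligned}
\min\ &\sum_{C}y_C\\
\text{subject to}\quad & y_C+\sum_h z_{Ch}=1 && (C\in\mathcal C),\\
& \sum_C w(C)\,z_{Ch}\le 1-w(h) && (h\in H),\\
& y_C=0 && (w(C)<\ell),\\
& y,z\ge0 .
\end{aligned}$$

We claim that its optimum is at most $p-w(R)-|H|$.

Let $\mathcal C^*$ be the set of members of $\mathcal C$ that contain an entire district of $\mathcal P$. Each of them weighs at least $\ell$. Let $a$ be the total weight of $\mathcal C\setminus\mathcal C^*$. Districts of $\mathcal P$ weigh at most 1, so

$$p\ \ge\ |\mathcal C^*|+w(R)+w(H)+a. \tag{3}$$

Take a vertex $v$ of some $C\in\mathcal C\setminus\mathcal C^*$. Its district leaves $C$, so it contains a vertex $h\in H$ adjacent to $C$. Send $w(v)$ to $h$. Each $h$ receives weight only from its own district, hence at most $1-w(h)$.

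This is a flow in the transportation network with supplies $w(C)$ and capacities $1-w(h)$. The flow $x$ of Step 1 shows that all these capacities can be filled at once. Augment our flow to a maximum flow. Augmenting paths never decrease the amount that a component sends, so $\mathcal C^*$ now sends exactly $|H|-w(H)-a$.

Let $z_{Ch}$ be the fraction of $C$ sent to $h$, and let $y_C$ be its unsent fraction. Since $w(C)<1$,

$$\sum_C y_C\ \le\ |\mathcal C^*|-\bigl(|H|-w(H)-a\bigr)\ \le\ p-w(R)-|H|,$$

where the last step uses (3). This proves the claim.

We now use the theorem of Shmoys & Tardos [14]. It rounds a fractional assignment of jobs to machines, in polynomial time, to an integral assignment that uses only permitted pairs. The cost does not increase, and each machine exceeds its capacity by at most the largest permitted job size.

Apply it to an optimal solution of the program. The variables $y$ form an extra machine on which each job has size 0 and cost 1. We obtain at most $p-w(R)$ connected sets of weight at most 2. There is one for each $h\in H$ and one for each separate component. The separate components weigh at least $\ell$.

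The set of some $h$ may still weigh less than $\ell$. To correct this, root the support forest of $x$ on $H$ and $\mathcal C$. While such an $h$ exists, move into its set one of its children that it does not yet hold. Such a child exists by (2).

After the move, the receiving set weighs less than $\ell+1\le2$. All nonempty sets remain connected, and their number does not increase. Each component moves at most once, because it has at most one parent. When the process ends, all sets have weights in $[\ell,2]$. Make them cores with no inflow.

**Step 4: reach exactly $p$ districts.** If $\ell=0$, we have at most $p$ connected sets of weight at most 2. Split off leaves of their spanning trees until there are $p$ sets.

If $\ell>0$, we have a configuration with threshold $\ell$, value at most $p$, and loads at most 2. Since $2\ge3\ell$, Lemma 5 preserves this bound on the loads. The plan $\mathcal P$ has $p$ districts of weight at least $2\ell$, so by Theorem 6 the final value is at least $p$.

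The value rises by at most one per step, so some configuration in the sequence has value exactly $p$. Lemma 4 rounds it to $p$ districts with weights in $[\ell,\,2+\ell)$. ∎

**Corollary 8.** *Max–min and min–max balanced connected partition both have polynomial-time 2-approximations on connected node-weighted graphs, with $p\le n$ part of the input.*

*Proof.* Scale the weights to integers. For max–min, set $U=w(V)$ and regard $L>U$ as infeasible. Bisection finds an integer $L$ such that Theorem 7 returns a plan for $L$ while $L+1$ is reported infeasible. The optimum is at most $L$, and every returned district weighs at least $L/2$. For min–max, set $L=0$ and bisect on $U$ in the same way. ∎

### 4.2 Guarantees That Are NP-hard to Attain

The lower bound $L/2$ cannot be improved, even when no upper bound is imposed. We prove this for edge-based districting, where the weights are on the edges and the districts are connected edge sets. Passing to the line graph gives the node-based statement. Write $\bar b$ for the total weight divided by $p$.

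**Theorem 9.** *Fix $\varepsilon\in(0,1/2]$. For edge-based districting with nonnegative weights and $p$ part of the input, it is NP-hard to distinguish the following cases:*

- *(i) some plan has all district weights equal to $\bar b$;*
- *(ii) every plan has a district of weight less than $(1/2+\varepsilon)\bar b$.*

*Proof.* Put $\delta=2\varepsilon$ and $m=\lceil3/\delta^2\rceil$. Take a 3-SAT formula with $N$ variables and $M$ clauses, and build the following network.

- Create vertices $t_0,\dots,t_N$. Join $t_{i-1}$ to $t_i$ by two internally disjoint *tracks*, one for each literal of variable $i$. Each track is a path of zero-weight edges. It has one spare interior vertex, and two consecutive interior vertices $u,u'$ for each occurrence of its literal.
- For each clause, create vertices $c,c'$. For each of its three occurrences, add *heavy* edges $cu$ and $c'u'$ of weight 1.
- Attach a pendant *prize* edge of weight $1/m$ at $t_N$.

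Take $m$ copies of this network and identify their vertices $t_0$. Attach one more pendant heavy edge at that vertex. Set $p=3Mm+1$. There are $2p-1$ heavy edges and the prizes weigh 1 in total, so $\bar b=2$.

Suppose that the formula is satisfiable. One district takes the heavy edge at $t_0$, all tracks of false literals, and all prizes. In each copy of each clause, choose a true occurrence and make $c,u,u',c'$ a district. The other two heavy edges at $c$ form a district, and so do the other two at $c'$. Attach the unused zero-weight edges to neighboring districts. This gives (i).

Suppose that the formula is unsatisfiable, but that some plan has all weights at least $1+\delta$. Every district then contains a heavy edge. Let $s$ districts contain exactly one. Each of them needs at least $\delta m$ prizes, so $s\le1/\delta$.

Since there are $2p-1$ heavy edges, we have $s\ge1$, and at most $s-1$ districts contain three or more. Thus fewer than $2/\delta$ districts contain an odd number of heavy edges.

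Let $S$ be a district with exactly one heavy edge. In at least $\delta m-1\ge2/\delta$ copies, $S$ contains the prize and no heavy edge. In each such copy it contains a complete track of every variable. Declare those literals false. Some clause then has three false literals.

The three heavy edges at the vertex $c$ of this clause are not in $S$, but every other edge that meets them is in $S$. These three edges are therefore a union of districts, one of which contains an odd number of heavy edges. Different copies give different such districts, so there are at least $2/\delta$ of them. This is a contradiction, and (ii) holds. ∎

## 5 Reductions between Districting Problems

Theorem 7 is stated for vertex-induced contiguity. It also covers the two models studied in [12]. The first is the weighted edge-based problem with free centers and no compactness objective, written there as $\theta_{B,C,I,N,W}$. In the second, called *edge-based connectivity for assignments*, the units are nodes. Each district connects its nodes by its own edges, which may pass through nodes of other districts.

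**Corollary 10.** *Theorem 7 holds for edge-based districting. For $L>0$, it also holds for node-based districting with edge-based connectivity for assignments.*

*Proof.* For the first model, apply Theorem 7 to the line graph.

For the second, use the graph with vertex set $V\cup E$ in which each node is adjacent to its incident edges, and two edges are adjacent when they share an endpoint. Give the members of $E$ weight zero.

A connected set of positive weight in this graph is a valid district together with edges that connect it. Conversely, a plan gives disjoint connected sets covering $V$. The unused edges can be attached to these sets without changing any weight. ∎

## 6 Balance That Can Always Be Guaranteed

Theorem 6 gives an unconditional guarantee whenever deleting few units creates few components. As an illustration, we recover a bound of the kind known from [7, 12].

**Corollary 11.** *Consider a connected network of total edge weight $W>0$ in which no edge weighs more than $W/(2p-1)$. Its edges can be partitioned in polynomial time into $p$ connected districts of weight at least $W/(2p-1)$.*

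*Proof.* Apply Theorem 6 to the line graph with $\lambda=W/(2p-1)$. Deleting $|H|$ edges from the network leaves at most $|H|+1$ components. A component that contributes $f$ to $\beta_\lambda(H)$ weighs less than $(2f+1)\lambda$. Also $w(H)\le|H|\lambda$. Hence

$$W<(2\beta_\lambda(H)+1)\lambda\le(2\nu+1)\lambda,$$

so $\nu\ge p$. Merge adjacent districts until $p$ remain. ∎

For $p=2$ and at least three unit-weight edges, this is the guarantee of [12] that both districts receive between one third and two thirds of the edges.

Theorem 6 also contains two classical theorems. Give weight 1 to the vertices of a set $T$ with $|T|\ge2$, give weight 0 to all others, and take $\lambda=1+1/n$. A connected set reaches the threshold exactly when it contains two vertices of $T$, and

$$\beta_\lambda(H)=|H|+\sum_C\bigl\lfloor |C\cap T|/2\bigr\rfloor .$$

The inequality $\nu\ge\beta_\lambda(H)$ is then the nontrivial direction of Gallai's theorem on disjoint $T$-paths [10]. For $T=V$, it is the nontrivial direction of the Tutte–Berge formula [1, 11].

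## 7 Conclusion

For contiguous districting with free centers, the lower balance bound has approximation threshold exactly two, assuming P ≠ NP. Half of any attainable lower bound can be reached in polynomial time on every connected graph. The same plan has the prescribed number of districts and respects the upper bound $2U+L/2$. If a perfectly balanced plan exists, every district that we return therefore weighs between $\bar b/2$ and $5\bar b/2$.

Three questions are not settled here. The first is whether the additive term $L/2$ can be removed, giving $[L/2,\,2U]$. The second is whether factor 2 is also optimal for the upper bound alone. The third is whether the same balance guarantees can be combined with a bound on compactness.
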